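# Rate-Optimal Selection of a Row-Sparse Spatial Weight Adjustment without First-Stage Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the spatial lag model of Lam and Souza (2020), the weight matrix is a combination of expert matrices plus a sparse adjustment. With $N$ units and of order $N$ adjusted links, their oracle theorem needs $T\gg N^2\log N$ periods. We find the order of the shortest panel from which the links can be selected. Suppose that there are of order $N$ instruments, that each row has boundedly many links of fixed size, and that the covariance vector between the instruments and each regressor has $L_1$ norm at most $R$. Under an identification condition, and moment and weak dependence conditions that cover all linear combinations of the instruments, a split-sample estimator is sign consistent once $T$ exceeds a multiple of $R^2\log(1+\sqrt{N\log N}/R^2)$. A multiple of $\sqrt{N\log N}$ therefore suffices however dense the first stage is. For $R$ between a constant and $\sqrt N$, a Gaussian model with an endogenous covariate shows that no estimator improves the order. We also treat links that shrink with the sample size, and prove asymptotic normality under additional variance and rate conditions.

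*Key words and phrases.* Spatial weight matrix; sparse adjustment; many weak instruments; partial sign consistency; oracle property; minimax lower bound.

## 1 Introduction

A spatial lag model explains the outcome of each unit by a weighted sum of the outcomes of other units. The weights are seldom known, and a panel makes it possible to learn them. Since all $N$ outcomes are endogenous, this calls for many instruments, often far more than the number $T$ of periods. It is then natural to ask how short the panel can be.

Lam and Souza (2020) write the weight matrix as a linear combination of $M$ expert matrices plus a sparse adjustment with $n$ substantial entries, which we call links. Their main result, Theorem 3, is the oracle property of an adaptive LASSO estimator: it finds the links and their signs, and it is asymptotically normal. The theorem needs links of constant size and $n^2\log(T\vee N)=o(T)$. If $M>0$, it also needs $n=o(N^{1/2})$. A network with one unknown link per unit is thus covered only if there are no expert matrices and $T\gg N^2\log N$.

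Other work reaches larger $N$ when a few instruments carry the information about each regressor. Ahrens and Bhattacharjee (2015) and Lin et al. (2015) use a sparse first stage. Gautier and Rose (2021) and Belloni et al. (2022) constrain the largest sample moment, and Chernozhukov et al. (2021) develop this approach, with debiased inference, for sparse deviations from a given network. Error bounds of this kind divide $\sqrt{\log N/T}$ by a sensitivity coefficient. If a regressor has covariance of order $N^{-1/2}$ with each of $N$ instruments, they vanish only when $T\gg N\log N$. Juodis et al. (2026) prove exact network recovery using a bounded number of relevant instruments for each candidate link.

Diffuse first stages are the subject of the literature on many weak instruments. With finitely many regressors, consistency requires the concentration parameter to dominate the square root of the number of instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022). Schur et al. (2026) combine sample splitting with variable selection, for a fixed number of regressors and a number of instruments proportional to the sample size. These papers do not treat selection among $N^2$ candidate links in equations that share unknown coefficients.

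This paper treats that problem for first stages ranging from sparse to fully diffuse. Let $q$ be the number of instruments, and let $R$ bound the $L_1$ norms of the first-stage covariance vectors. With boundedly many links per row and under the assumptions of Section 3.2, links can be selected when their size exceeds a multiple of

$$
\tau_T(c)=\sqrt{\frac{\log q}{T}}+\frac{\sqrt{q\log q}}{T}\exp\Big(-\frac{cT}{R^2}\Big), \tag{1.1}
$$

provided this quantity is small. Apart from identification, no condition limits $n$. When $\log q\asymp\log N$ and $R$ lies between a constant and $\sqrt q$, a lower bound holds with the same formula and other constants. For links of fixed size and $q\asymp N$, the sufficient panel length falls to order $\sqrt{N\log N}$, from $N^2\log N$ in Lam and Souza (2020) and $N\log N$ for the sensitivity bounds. This order is optimal when the first stage is unrestricted.

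Our estimator is not the adaptive LASSO. It uses split-sample instruments (Angrist and Krueger, 1995; Belloni et al., 2012) and picks the sparsest model that passes a set of moment tests, as in Pfister and Peters (2022). The form of the threshold is familiar from sparse signal detection (Baraud, 2002; Collier et al., 2017), and our lower bound uses the mixture priors of that literature. Our stochastic assumptions allow serial dependence and non-Gaussian data, but are not nested with those of Lam and Souza (2020).

Section 2 introduces the model and the estimators. Section 3 contains the assumptions and theorems, Section 4 discusses computation, and Section 5 concludes. The Supplementary Material at the end of the paper contains all proofs.

## 2 Model and Motivation

We observe

$$
\mathbf y_t=\boldsymbol\mu^*+\Big(\mathbf A^*+\sum_{j=1}^M\delta_j^*\mathbf W_{0j}\Big)\mathbf y_t+\mathbf X_t\boldsymbol\beta^*+\boldsymbol\epsilon_t,\qquad t=1,\dots,T. \tag{2.1}
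$$

The expert matrices $\mathbf W_{0j}$ and the unknown adjustment $\mathbf A^*$ are $N\times N$ with zero diagonals. The errors have mean zero, and the $N\times K$ matrix $\mathbf X_t$ may be endogenous. Both $M\ge0$ and $K\ge1$ are fixed.

Put $p=M+K$ and $\boldsymbol\theta=(\boldsymbol\delta^{\rm T},\boldsymbol\beta^{\rm T})^{\rm T}$. Let $\mathbf h_{it}\in\mathbb R^p$ consist of $(\mathbf W_{01}\mathbf y_t)_i,\dots,(\mathbf W_{0M}\mathbf y_t)_i$ and the $i$th row of $\mathbf X_t$. With $\mathbf a_i^{\rm T}$ denoting the $i$th row of $\mathbf A$, equation $i$ reads

$$
y_{it}=\mu_i^*+\mathbf a_i^{*\rm T}\mathbf y_t+\mathbf h_{it}^{\rm T}\boldsymbol\theta^*+\epsilon_{it}.
$$

### 2.1 Instruments and sample splitting

Let $\mathbf z_t\in\mathbb R^q$, $q\ge N$, be the vector of instruments, and put $\ell=\log q$. In the notation of Lam and Souza (2020), one may take $\mathbf z_t=\mathbf B_t\boldsymbol\gamma$ or $\mathbf z_t={\rm vec}(\mathbf B_t)$.

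Let $\mathcal F$ be the list of the $N(p+1)$ scalar series in $\mathbf y_t,\mathbf h_{1t},\dots,\mathbf h_{Nt}$, and let $\mathcal F^+$ contain these and the $N$ error series. Define

$$
\mathbf g_f={\rm cov}(\mathbf z_t,f_t),\qquad \boldsymbol\Gamma={\rm cov}(\mathbf z_t,\mathbf y_t),\qquad \mathbf H_i={\rm cov}(\mathbf z_t,\mathbf h_{it}).
$$

The squared norm of $q$ sample moments has a bias of order $q/T$, which overwhelms the signal when $q\gg T$. We avoid it by multiplying moments from different periods. The first $T_1$ periods form the *training block*, the next $T_0$ are skipped, and the last $T_2$ form the *estimation block*. We always take $T_0,T_1\le T/3$.

Write $\widetilde{\mathbf g}_f$ and $\check{\mathbf g}_f$ for the sample covariances in the training and estimation blocks. Each is centered at its block means, which removes $\boldsymbol\mu^*$. For $b\ge0$, soft thresholding of each coordinate gives

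$$
\widehat{\mathbf g}_f(b)={\rm sign}(\widetilde{\mathbf g}_f)\,(|\widetilde{\mathbf g}_f|-b)_+ .
$$

Accents on $\boldsymbol\Gamma$ and $\mathbf H_i$ have the same meaning, column by column.

### 2.2 The selection step

Take $T_1=\lfloor T/3\rfloor$ and $\mathcal B=\{jT_1^{-1/2}:j=0,1,\dots,\lceil\ell\rceil\}$, and let $s\ge1$ be a bound on the number of links in a row. Define

$$
\mathbf m_i(\mathbf A,\boldsymbol\theta)=\check{\mathbf g}_{y_i}-\check{\boldsymbol\Gamma}\mathbf a_i-\check{\mathbf H}_i\boldsymbol\theta .
$$

Call $(\mathbf A,\boldsymbol\theta)$ *feasible* if $\mathbf A$ has zero diagonal, has at most $s$ non-zeros per row, and

$$
|\widehat{\mathbf g}_f(b)^{\rm T}\mathbf m_i(\mathbf A,\boldsymbol\theta)|\le\lambda_T\|\widehat{\mathbf g}_f(b)\|\quad\text{for all } i\le N,\ f\in\mathcal F,\ b\in\mathcal B, \tag{2.2}
$$

where $\lambda_T=C_\lambda\sqrt{\ell/T}$. The estimator $(\bar{\mathbf A},\bar{\boldsymbol\theta})$ is any feasible point that minimizes the number of non-zeros in $\mathbf A$ and, subject to this, the number of non-zeros in $\boldsymbol\delta$. All thresholds enter (2.2) together, so we need not know how dense the first stage is.

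### 2.3 The refitting step

Let $S_i$ be the selected support of row $i$, and remove the unselected expert matrices from $\mathbf H_i$ and $\boldsymbol\theta$. Collect the remaining parameters in $\boldsymbol\psi=(\mathbf a_{1,S_1},\dots,\mathbf a_{N,S_N},\boldsymbol\theta)$. Let $\mathbf F$ be the matrix with $Nq$ rows for which the $i$th block of $\mathbf F\boldsymbol\psi$ is $\boldsymbol\Gamma_{S_i}\mathbf a_{i,S_i}+\mathbf H_i\boldsymbol\theta$. Here $\boldsymbol\Gamma_{S_i}$ keeps the columns in $S_i$.

Choose a split, possibly different from the first, and one deterministic threshold $b$. Form $\widehat{\mathbf F}$ and $\check{\mathbf F}$ from the vectors $\widehat{\mathbf g}_f(b)$ and $\check{\mathbf g}_f$, and stack the $\check{\mathbf g}_{y_i}$ into $\check{\mathbf g}_y$. The final estimator is

$$
\widehat{\boldsymbol\psi}=(\widehat{\mathbf F}^{\rm T}\check{\mathbf F})^{-1}\widehat{\mathbf F}^{\rm T}\check{\mathbf g}_y . \tag{2.3}
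$$

## 3 Properties of the Estimators

### 3.1 Time series variables and notations

Limits are taken as $N,T\to\infty$, and the model may change along the sequence. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_{L^w}$ is the norm of a random variable. Positive constants $c,C$ may change from line to line, and depend only on $p$, $C_\lambda$ and the constants in the assumptions.

Following Wu (2005), all series are stationary functions of $(\dots,\mathbf e_{t-1},\mathbf e_t)$ for an i.i.d. sequence $\{\mathbf e_t\}$. For such a series $\zeta_t$, let $\zeta_t'$ be its value when $\{\mathbf e_j\}_{j\le0}$ is replaced by an independent copy.

### 3.2 Assumptions

**M1.** (Approximate sparseness) We have $\mathbf A^*=\mathbf A^\circ+\mathbf A^\dagger$ with disjoint supports. The matrix $\mathbf A^\circ$ of links has $n$ non-zeros, with at most $s$ in each row, where $s$ is a known constant. The non-zeros of $\mathbf A^\circ$ and $\boldsymbol\delta^*$ have magnitude at least $\tau$, which may tend to zero. The row norms $\omega_i=\|\mathbf a_i^\dagger\|_1$ have maximum $\omega\le T^{-1/2}$ and average $\bar\omega$.

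**M2.** (Identification) For a constant $\kappa>0$, we have $\|\boldsymbol\Gamma\mathbf d\|\ge\kappa\|\mathbf d\|$ whenever $\mathbf d$ has at most $2s$ non-zeros. Moreover,

$$
\sum_{i=1}^N\|\boldsymbol\Gamma\mathbf d_i+\mathbf H_i\boldsymbol\vartheta\|^2\ge\kappa^2N\|\boldsymbol\vartheta\|^2
$$

for all $\boldsymbol\vartheta\in\mathbb R^p$ and all zero-diagonal $\mathbf D$, with rows $\mathbf d_i^{\rm T}$, having at most $2s$ non-zeros per row and $2n$ in total.

**M3.** (Spread of the first stage) We have $\max_{f\in\mathcal F}\|\mathbf g_f\|_1\le R$, where $R\ge1$ may diverge.

**R1.** The processes $\{\mathbf z_t\}$ and $\{\boldsymbol\epsilon_t\}$ are generated by two independent subvectors of $\mathbf e_t$. Let $\zeta_t$ be any member of $\mathcal F$, or $\mathbf u^{\rm T}\mathbf z_t$ or $\mathbf u^{\rm T}\boldsymbol\epsilon_t$ for a unit vector $\mathbf u$. For a constant $w>4$ and all $m\ge1$,

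$$
\|\zeta_0-E\zeta_0\|_{L^w}\le C,\qquad \|\zeta_m-\zeta_m'\|_{L^w}\le\rho_m\le Cm^{-2}.
$$

The gap between the blocks satisfies $q\sum_{m>T_0}\rho_m\le1$.

**R2.** There is a constant $C_0$ with the following property. For each unit vector $\mathbf u$, each $f\in\mathcal F^+$ and each block length $m\in\{T_1,T_2\}$ with $m\ge\ell$, the sample covariance of $\mathbf u^{\rm T}\mathbf z_t$ and $f_t$ lies within $C_0\sqrt{\ell/m}$ of $\mathbf u^{\rm T}\mathbf g_f$ with probability at least $1-q^{-4}$.

The last two assumptions are used only for asymptotic normality.

**R3.** The long-run covariance matrix $\boldsymbol\Sigma$ of $\boldsymbol\epsilon_t\otimes(\mathbf z_t-E\mathbf z_t)$ has eigenvalues bounded away from zero.

**R4.** The long-run variance of $(z_{kt}-Ez_{kt})\,\mathbf d^{\rm T}(\mathbf y_t-E\mathbf y_t)$ is bounded away from zero, uniformly over $k$ and over unit vectors $\mathbf d$ with at most $s$ non-zeros.

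#### 3.2.1 Explanations for the assumptions

Assumption R1 gives $\|\mathbf g_f\|\le C$. Hence M3 always holds with $R=C\sqrt q$, and a smaller $R$ expresses approximate sparsity of the first stage.

The case $R\asymp N^a$ corresponds to Assumption R5 of Lam and Souza (2020). Their R4 also asks all $N$ singular values of $\boldsymbol\Gamma$ to have order $N^{a/2}$. With bounded variances these singular values sum to at most $\{{\rm tr\,var}(\mathbf z_t)\,{\rm tr\,var}(\mathbf y_t)\}^{1/2}=O(N)$, so that requirement cannot be met literally for $a>0$. We therefore keep the strength of the instruments at constant order and let only their spread vary.

Assumption R1 is stronger than their dependence condition in two ways. It applies to linear combinations rather than single coordinates, and it asks for faster decay. In particular, it excludes pervasive factors in the instruments. On the other hand, it does not require exponential tails.

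Given R1, Assumption R2 holds in each of the following cases.

*Finite moments.* Suppose $q^4\le T_1^{w/4-1}$. Theorem 2 of Wu and Wu (2016) applies to a centered series that is bounded in $L^{w/2}$ and whose functional dependence measures in that norm have tail sums $O(1/m)$. It gives

$$
P\Big(\Big|\sum_{t\le m}\zeta_t\Big|>x\Big)\le Cmx^{-w/2}+Ce^{-cx^2/m}.
$$

By R1 and Hölder's inequality, it covers the centered series $\mathbf u^{\rm T}\mathbf z_t$ and $f_t$ and their centered product. Taking $x$ to be a large multiple of $\sqrt{m\ell}$ yields R2. For example, if $q\le T^2$ and $T_0,T_1\asymp T$, then $w\ge40$ and $\rho_m\le Cm^{-4}$ give both R2 and the gap condition.

*Light tails.* Suppose all series are linear in independent, standardized, uniformly sub-Gaussian innovations. The sample covariance is then a quadratic form with spectral norm $O(1/m)$, Frobenius norm $O(m^{-1/2})$ and bias $O(1/m)$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the probability of a deviation $x$ from its mean by $2\exp\{-cm\min(x^2,x)\}$, and R2 follows. If $\rho_m$ decays geometrically, a gap $T_0\asymp\ell$ suffices.

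#### 3.2.2 Identification of the model

Assumption M2 is a version of Assumptions M5 and R4 of Lam and Souza (2020), normalized so that information about $\boldsymbol\theta$ accumulates over the $N$ equations. Since $\|\mathbf H_i\|\le C$, its two parts imply

$$
\sum_i\|\boldsymbol\Gamma\mathbf d_i+\mathbf H_i\boldsymbol\vartheta\|^2\ge c\sum_i(\|\mathbf d_i\|^2+\|\boldsymbol\vartheta\|^2). \tag{3.1}
$$

It allows $n\asymp N$. To see this, let $K=1$ with $\beta^*\ne0$ fixed. Let the full weight matrix $\mathbf W^*$ have absolute row sums at most one, and let the smallest singular value of $\boldsymbol\Gamma$ be bounded below. Taking covariances in (2.1) gives ${\rm cov}(\mathbf z_t,\mathbf X_t)=\boldsymbol\Gamma(\mathbf I-\mathbf W^*)^{\rm T}/\beta^*$. The sum in M2 is therefore at least

$$
c\,\Big\|\mathbf D+\sum_{j\le M}\vartheta_j\mathbf W_{0j}+\vartheta_p(\mathbf I-\mathbf W^*)/\beta^*\Big\|_F^2 .
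$$

The diagonal controls $N\vartheta_p^2$, so M2 holds for every $n$ when $M=0$.

Now take one expert matrix with $k$ entries equal to $1/k$ in each row, where $k$ is fixed. At least $kN-2n$ of its entries lie outside the support of $\mathbf D$, so M2 holds if $2n\le(1-c)kN$. Almost half of the expert's entries may thus be wrong. One half is the limit when $k$ is even and $s\ge k/2$. Indeed, if each row is split equally to give $\mathbf W_{01}=\mathbf W'+\mathbf W''$, the pairs $(\mathbf A,\delta)=(x\mathbf W',0)$ and $(-x\mathbf W'',x)$ define the same model.

### 3.3 Main results

We begin with selection. Recall $\tau_T(c)$ from (1.1).

**Theorem 1** (Partial sign consistency). *Let M1–M3, R1 and R2 hold, and fix a sufficiently large $C_\lambda$. There are constants $c_1,c_2,C_1>0$ such that the following holds when $\tau_T(c_1)\le c_2$. With probability tending to one, feasible points exist and every solution satisfies*

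$$
\|\bar{\mathbf A}-\mathbf A^\circ\|_{\max}+\|\bar{\boldsymbol\theta}-\boldsymbol\theta^*\|\le C_1\tau_T(c_1).
$$

*If in addition $\tau>C_1\tau_T(c_1)$, then with probability tending to one*

$$
{\rm sign}(\bar{\mathbf A})={\rm sign}(\mathbf A^\circ),\qquad {\rm sign}(\bar{\boldsymbol\delta})={\rm sign}(\boldsymbol\delta^*).
$$

The number of links does not appear in the rate. The next theorem shows that both terms of (1.1) are needed even for a single link.

**Theorem 2** (Lower bound). *Let $q\ge N$, $20\sqrt{s+1}\le R\le\sqrt q$, $0<\tau\le1/2$ and*

$$
\tau\le\frac1{64}\max\Big\{\sqrt{\frac{\log N}T},\ \frac{\sqrt{q\log N}}{T}e^{-32T/R^2}\Big\}. \tag{3.2}
$$

*There is a finite family of serially independent Gaussian models with $M=0$, $K=1$, $\beta^*=1$, $n=1$ and $\mathbf A^\dagger=\mathbf 0$, which satisfy M1–M3 and R1–R4 with absolute constants, and which have the following property. For all large $N$, every estimator of the support of $\mathbf A^*$ is wrong with probability at least $3/4$ under some member of the family.*

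The covariate in these models is endogenous, as (2.1) permits.

We turn to the refitted estimator. For its split and threshold, define

$$
\nu(b)^2=1+\frac q{T_1}\exp\Big(-\frac{T_1b^2}{4C_0^2}\Big),\qquad r_T=\frac{\nu(b)}{\sqrt T},\qquad \eta(b)=\sqrt{\frac\ell{T_1}}+Rb+\nu(b)\sqrt{\frac\ell T}.
$$

From now on $\mathbf F$, $\widehat{\mathbf F}$, $\check{\mathbf F}$ and $\boldsymbol\psi^*$ refer to the supports of $\mathbf A^\circ$ and $\boldsymbol\delta^*$. A deterministic unit vector $\boldsymbol\alpha$ is a *link contrast* if it is supported on boundedly many links, and a *coefficient contrast* if it is supported on $\boldsymbol\theta$. Put

$$
\mathbf v=\widehat{\mathbf F}(\mathbf F^{\rm T}\widehat{\mathbf F})^{-1}\boldsymbol\alpha,\qquad\sigma_\alpha^2=\mathbf v^{\rm T}\boldsymbol\Sigma\mathbf v/T_2 .
$$

**Theorem 3** (Asymptotic normality). *Let the conditions for sign consistency in Theorem 1 hold. Let R1–R3 hold for the refitting split, and let $\eta(b)\to0$.*

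*(i) For either type of contrast, there is $Z_T\xrightarrow{\mathcal D}N(0,1)$ such that*

$$
\boldsymbol\alpha^{\rm T}(\widehat{\boldsymbol\psi}-\boldsymbol\psi^*)=\sigma_\alpha Z_T+O_p(nr_T^2/N+\omega_\alpha),
$$

*where $\omega_\alpha=\omega$ for link contrasts and $\omega_\alpha=\bar\omega$ for coefficient contrasts. With probability tending to one, the interval $[cT^{-1/2},Cr_T]$ contains $\sigma_\alpha$ for a link contrast, and $\sqrt N\sigma_\alpha$ for a coefficient contrast.*

*(ii) If $b=0$ and R4 holds, then $r_T/\sigma_\alpha=O_p(1)$ for link contrasts.*

*(iii) Suppose $T_0+T_1=o(T)$. If $b\ge C_0\sqrt{\ell/T_1}$, or if $b=0$ and $q=o(T_1)$, then*

$$
T\sigma_\alpha^2=\{1+o_p(1)\}\,\boldsymbol\alpha^{\rm T}(\mathbf F^{\rm T}\mathbf F)^{-1}\mathbf F^{\rm T}\boldsymbol\Sigma\mathbf F(\mathbf F^{\rm T}\mathbf F)^{-1}\boldsymbol\alpha .
$$

The variance in (iii) is the sandwich variance for known support and population instruments $\mathbf F$. In that regime, splitting the sample costs no variance to first order.

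When $\nu(b)=O(1)$, part (i) gives $\sqrt{NT}$ asymptotic normality for $\boldsymbol\beta$ and the non-zero $\delta_j$, provided $n=o(\sqrt{NT})$ and $\bar\omega=o((NT)^{-1/2})$. For $M>0$, Theorems 4 and 5 of Lam and Souza (2020) need both $n=o(\sqrt N)$ and $n^2\log(T\vee N)=o(T)$.

For links of fixed size, the three theorems combine as follows.

**Theorem 4** (Minimal panel length and oracle property). *Let $q\asymp N$ and $20\sqrt{s+1}\le R\le\sqrt q$, and fix $\tau\in(0,1/2]$ and a sufficiently large $C_\lambda$. Define*

$$
T^*=R^2\log\Big(1+\frac{\sqrt{N\log N}}{R^2}\Big).
$$

*(i) Under M1–M3, R1 and R2, there is a constant $C_\tau$ such that $(\bar{\mathbf A},\bar{\boldsymbol\delta})$ is sign consistent for $(\mathbf A^\circ,\boldsymbol\delta^*)$ if $T\ge C_\tau T^*$. If $T\le T^*/64$, the conclusion of Theorem 2 holds.*

*(ii) Assume further that $R\asymp N^a$ with $a\in[0,1/2]\setminus\{1/4\}$, that $T/T^*\to\infty$, that $\omega=o(T^{-1/2})$, and that R3 holds. If $a>1/4$, assume R4 as well. Refit on the selection split, with $b=2C_0\sqrt{\ell/T_1}$ if $a<1/4$ and $b=0$ if $a>1/4$. Then, for every link contrast,*

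$$
\boldsymbol\alpha^{\rm T}(\widehat{\boldsymbol\psi}-\boldsymbol\psi^*)/\sigma_\alpha\xrightarrow{\mathcal D}N(0,1).
$$

With $R\asymp N^a$, the threshold changes form at $a=1/4$:

| | $a<1/4$ | $a=1/4$ | $a>1/4$ |
|---|---|---|---|
| Order of $T^*$ | $N^{2a}\log N$ | $\sqrt N\log\log N$ | $\sqrt{N\log N}$ |

Beyond $a=1/4$, spreading the first stage further does not raise the order of the required panel length.

## 4 Practical Implementation

Suppose $\boldsymbol\theta^*$ lies in a known bounded box centered at zero. The selection step can then be restricted to the points of $T^{-1/2}\mathbb Z^p$ in this box, and Theorem 1 remains valid, as noted at the end of its proof.

1. For each grid point $\boldsymbol\theta$ and each row $i$, find a smallest support of size at most $s$ on which (2.2) can be met. Checking one support is a linear feasibility problem in at most $s$ variables.
2. Among the grid points for which all rows succeed, minimize the total support size, and then the number of non-zeros in $\boldsymbol\delta$.
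3. Compute (2.3).

There are $O(T^{p/2}N^{s+1})$ linear problems. The cost is polynomial for fixed $p$ and $s$, but grows quickly with both.

## 5 Conclusion

For row-sparse adjustments under M1–M3, R1 and R2, selecting links of fixed size with $q\asymp N$ instruments takes of order $T^*$ periods in the worst case. This is never more than order $\sqrt{N\log N}$, and it is unaffected by the total number of links as long as identification holds.

The results concern orders of magnitude. We have not determined the sharp constants, given a data-driven choice of $C_\lambda$ or of the refitting threshold, or proved consistency of an estimator of $\sigma_\alpha$. Like other oracle results, ours need a lower bound on the size of the links, which debiased inference avoids.

## Supplementary Material

We center all series without loss of generality, and write w.h.p. for "with probability tending to one". The hypotheses of Theorems 1 and 3 give $T_2\ge T_1\ge\ell$ for large $N$, and we assume this in Section S.1.

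### S.1 Two lemmas

Assumption R2 controls one direction at a time, at a single probability level. The first lemma turns this into a bound on the whole thresholded vector without losing a logarithm. Its averaging over random directions is in the spirit of comparisons between weak and strong moments; see Latała and Nayar (2020).

**Lemma 1.** *Under M3, R1 and R2, the following hold w.h.p., simultaneously for all $f,f'\in\mathcal F$ and $b\ge0$:*

$$
\|\widetilde{\mathbf g}_f-\mathbf g_f\|_{\max}\le C_0\sqrt{\ell/T_1},\qquad\|(|\widetilde{\mathbf g}_f-\mathbf g_f|-b)_+\|^2\le C\{\nu(b)^2-1\}, \tag{S.1}
$$

$$
\|\widehat{\mathbf g}_f(b)\|\le C\nu(b),\qquad|\mathbf g_{f'}^{\rm T}\{\widehat{\mathbf g}_f(b)-\mathbf g_f\}|\le C\sqrt{\ell/T_1}+Rb. \tag{S.2}
$$

*Proof.* Fix $f$ and put $\boldsymbol\xi=\sqrt{T_1}(\widetilde{\mathbf g}_f-\mathbf g_f)/C_0$. By R2, $P(|\mathbf u^{\rm T}\boldsymbol\xi|>\sqrt\ell)\le q^{-4}$ for each unit vector $\mathbf u$. A union bound over coordinates and over $f$ gives the first part of (S.1).

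For $1\le x\le\ell$, let $Q(x)=\#\{k:\xi_k^2>x\}$, $m=\lceil\ell/x\rceil$ and $k_0=\max(2m,4qe^{-x})$. Independently of the data, draw a uniform $m$-subset of the coordinates and independent uniform signs. Let $\mathbf u$ have entries $\pm m^{-1/2}$ on this subset, with these signs, and zeros elsewhere.

Suppose $Q(x)\ge k_0$. Given the data, the probability that all chosen coordinates have $\xi_k^2>x$ and matching signs is

$$
2^{-m}\prod_{j<m}\frac{Q(x)-j}{q-j}\ge\Big(\frac{k_0}{4q}\Big)^m\ge e^{-xm}\ge q^{-2}.
$$

On that event $\mathbf u^{\rm T}\boldsymbol\xi>\sqrt{mx}\ge\sqrt\ell$. Hence $P\{Q(x)\ge k_0\}\le q^{-2}$. Since $mx\le2\ell$, w.h.p.

$$
2xQ(x)\le8\ell+8qxe^{-x}
$$

for all $f$ and all $x\in\{1,2,4,\dots\}$ with $x\le\ell$.

Put $L=T_1b^2/C_0^2$. If $L\ge\ell$, no coordinate has $\xi_k^2>L$. If $1\le L<\ell$, group the coordinates with $\xi_k^2>L$ into the dyadic intervals $(x,2x]$ with $L/2<x\le\ell$. This gives

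$$
\sum_k\xi_k^2\,1\{\xi_k^2>L\}\le C\ell\log(2\ell)+Cqe^{-L/4}\le Cqe^{-L/4},
$$

because $qe^{-L/4}\ge q^{3/4}$. If $L<1$, the coordinates with $\xi_k^2\le1$ add at most $q$, and the same bound holds. This proves (S.1).

Coordinatewise, $|\widehat{\mathbf g}_f(b)|\le|\mathbf g_f|+(|\widetilde{\mathbf g}_f-\mathbf g_f|-b)_+$, which gives the first part of (S.2). For the second, $\|\widehat{\mathbf g}_f(b)-\widetilde{\mathbf g}_f\|_{\max}\le b$ and M3 give the term $Rb$. Assumption R2, with a union bound over the $O(N^2)$ pairs, bounds $|\mathbf g_{f'}^{\rm T}(\widetilde{\mathbf g}_f-\mathbf g_f)|$ by $C\sqrt{\ell/T_1}$. ∎

We need two standard facts about a centered stationary series $\zeta_t$ of the form in Section 3.1. Let $\mathcal P_j=E(\cdot\mid\mathbf e_i,i\le j)-E(\cdot\mid\mathbf e_i,i<j)$. Decomposing into martingale differences and using Burkholder's inequality gives, for fixed $k\ge2$,

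$$
\Big\|\sum_{t\le m}\zeta_t\Big\|_{L^k}\le C\sqrt m\sum_{j\ge0}\|\mathcal P_0\zeta_j\|_{L^k}. \tag{S.3}
$$

Each term on the right is at most $2\|\zeta_j-\zeta_j'\|_{L^k}$.

Second, consider the series with $\|\zeta_0\|_{L^{w/2}}\le C$, $\|\zeta_j-\zeta'_j\|_{L^{w/2}}\le Cj^{-2}$ and long-run variance $\varsigma^2\ge c$. Uniformly over this class,

$$
\sup_x\Big|P\Big(\frac1{\varsigma\sqrt m}\sum_{t\le m}\zeta_t\le x\Big)-\Phi(x)\Big|\to0. \tag{S.4}
$$

To see this, replace $\zeta_t$ by $E(\zeta_t\mid\mathbf e_{t-k},\dots,\mathbf e_t)$. The lag-$j$ projection of the difference has $L^2$ norm at most $C(j\vee k)^{-2}$. By (S.3), the normalized sum changes by $O(1/k)$ in $L^2$. Along any sequence from the class, the central limit theorem for $k$-dependent triangular arrays with bounded moments of order $w/2>2$ applies to the approximation (Berk, 1973). Letting $k\to\infty$ proves (S.4).

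**Lemma 2.** *Assume R1 and R2.*

*(i) W.h.p., $|\mathbf u^{\rm T}(\check{\mathbf g}_{f'}-\mathbf g_{f'})|\le C\|\mathbf u\|\sqrt{\ell/T}$ for all $f'\in\mathcal F^+$ and all $\mathbf u=\widehat{\mathbf g}_f(b)$, where $f\in\mathcal F$ and $b$ ranges over a deterministic set of size at most $\ell+2$.*

*(ii) For any deterministic list $f_j\in\mathcal F^+$ and any vectors $\mathbf u_j$ determined by the training block,*

$$
\sum_j\{\mathbf u_j^{\rm T}(\check{\mathbf g}_{f_j}-\mathbf g_{f_j})\}^2=O_p\Big(T^{-1}\sum_j\|\mathbf u_j\|^2\Big).
$$

*(iii) We have $\|\boldsymbol\Sigma\|\le C$. Let $\check{\mathbf g}_\epsilon$ stack the $\check{\mathbf g}_{\epsilon_i}$. Under R3, for any non-zero $\mathbf v$ determined by the training block,*

$$
\mathbf v^{\rm T}\check{\mathbf g}_\epsilon\big/(\mathbf v^{\rm T}\boldsymbol\Sigma\mathbf v/T_2)^{1/2}\xrightarrow{\mathcal D}N(0,1).
$$

*Proof.* Recompute the estimation block after replacing $\{\mathbf e_t\}_{t\le T_1}$ by an independent copy. The new block has the same law and is independent of the training block. By R1 and Hölder's inequality, each coordinate of each $\check{\mathbf g}_f$ changes in $L^2$ by at most

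$$
CT^{-1}\sum_{m>T_0}\rho_m\le C/(qT).
$$

There are $O(q^2)$ such coordinates, so the change in all of them together has Euclidean norm $O_p(1/T)$. This is negligible in all three claims. We may therefore treat the blocks as independent and condition on the training block.

Part (i) follows from R2 and a union bound over $O(q^2\ell)$ events. For (ii), apply (S.3) to the products with $k=2$ and to the block means with $k=4$. The $j$th summand then has conditional mean at most $C\|\mathbf u_j\|^2/T$, and Markov's inequality gives the claim.

For (iii), scale $\mathbf v$ to unit length and arrange its $N$ blocks as the columns of a matrix $\mathbf V$. Then

$$
\mathbf v^{\rm T}\check{\mathbf g}_\epsilon=T_2^{-1}\sum_t\mathbf z_t^{\rm T}\mathbf V\boldsymbol\epsilon_t-\bar{\mathbf z}^{\rm T}\mathbf V\bar{\boldsymbol\epsilon},
$$

with the sum and means taken over the estimation block. Let $\mathbf P_1,\mathbf P_2$ be independent random vectors whose projections on unit vectors have $L^w$ norms at most $a_1$ and $a_2$. Conditioning on $\mathbf P_1$ and then using Minkowski's inequality gives

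$$
\|\mathbf P_1^{\rm T}\mathbf V\mathbf P_2\|_{L^w}\le a_2\big\|\,\|\mathbf V^{\rm T}\mathbf P_1\|\,\big\|_{L^w}\le a_1a_2\|\mathbf V\|_F=a_1a_2 .
$$

It follows that $\bar{\mathbf z}^{\rm T}\mathbf V\bar{\boldsymbol\epsilon}=O_p(1/T)$. It also follows that $\zeta_t=\mathbf z_t^{\rm T}\mathbf V\boldsymbol\epsilon_t$ has $\|\zeta_0\|_{L^w}\le C$ and $\|\zeta_j-\zeta_j'\|_{L^w}\le C\rho_j$. Its long-run variance is $\mathbf v^{\rm T}\boldsymbol\Sigma\mathbf v$, which is bounded above by (S.3) and below by R3. Now apply (S.4). ∎

Lemma 1 and Lemma 2(i) imply that w.h.p., for all $f,f'\in\mathcal F$ and all thresholds in use,

$$
|\widehat{\mathbf g}_f(b)^{\rm T}\mathbf g_{f'}-\mathbf g_f^{\rm T}\mathbf g_{f'}|+|\widehat{\mathbf g}_f(b)^{\rm T}\check{\mathbf g}_{f'}-\mathbf g_f^{\rm T}\mathbf g_{f'}|\le C\eta(b). \tag{S.5}
$$

### S.2 Proof of Theorem 1

We work on the events of Lemma 1 and Lemma 2(i), whose constants do not involve $C_\lambda$.

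*Step 1: the true point is feasible.* The model gives $\mathbf m_i(\mathbf A^\circ,\boldsymbol\theta^*)=\check{\mathbf g}_{\epsilon_i}+\check{\boldsymbol\Gamma}\mathbf a_i^\dagger$, and $\mathbf g_{\epsilon_i}=\mathbf 0$. For $\mathbf u=\widehat{\mathbf g}_f(b)$ and $f'\in\mathcal F$, we have $|\mathbf u^{\rm T}\check{\mathbf g}_{f'}|\le C\|\mathbf u\|$. Therefore

$$
|\mathbf u^{\rm T}\mathbf m_i(\mathbf A^\circ,\boldsymbol\theta^*)|\le C\|\mathbf u\|(\sqrt{\ell/T}+\omega)\le\lambda_T\|\mathbf u\|
$$

when $C_\lambda$ is large. In particular, $\bar{\mathbf A}$ has at most $n$ non-zeros.

*Step 2: choice of threshold.* Let $\varepsilon>0$ be a small constant, and let $b$ be the largest member of $\mathcal B$ with $b\le\varepsilon/R$. If $b=\max\mathcal B$, then $T_1b^2\ge\ell^2$, so $\nu(b)^2\le2$ for large $N$. Otherwise $\sqrt{T_1}\,b\ge(\varepsilon\sqrt{T_1}/R-1)_+$, so $T_1b^2\ge\varepsilon^2T_1/(2R^2)-1$. With $c_1=\varepsilon^2/(64C_0^2)$, both cases give

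$$
\nu(b)\sqrt{\ell/T}\le C\tau_T(c_1),\qquad\eta(b)\le\varepsilon+Cc_2 .
$$

Write $\nu=\nu(b)$ and $\eta=\eta(b)$. By choosing $\varepsilon$ and $c_2$, we can make $\eta$ smaller than any given constant.

*Step 3: error bound.* Put $\mathbf D=\bar{\mathbf A}-\mathbf A^\circ$, $\boldsymbol\vartheta=\bar{\boldsymbol\theta}-\boldsymbol\theta^*$ and $\mathbf k_i=(\mathbf d_i,\boldsymbol\vartheta)$. Index the entries of $\mathbf k_i$ by the corresponding series in $\mathcal F$. At most $2s+p$ of them are non-zero. Subtracting the constraints (2.2) at the two feasible points gives

$$
\Big|\sum_{f'}k_{if'}\,\widehat{\mathbf g}_f(b)^{\rm T}\check{\mathbf g}_{f'}\Big|\le C\lambda_T\nu\quad\text{for every } f.
$$

Multiply by $|k_{if}|$, sum over $f$ and use (S.5). We obtain

$$
\|\boldsymbol\Gamma\mathbf d_i+\mathbf H_i\boldsymbol\vartheta\|^2\le C\lambda_T\nu\|\mathbf k_i\|+C\eta\|\mathbf k_i\|^2. \tag{S.6}
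$$

By Step 1, M2 applies to $\mathbf D$. Sum (S.6) over $i$, apply (3.1) and absorb the term in $\eta$. The Cauchy–Schwarz inequality then gives $\sum_i\|\mathbf k_i\|^2\le CN\lambda_T^2\nu^2$, and hence $\|\boldsymbol\vartheta\|\le C\lambda_T\nu$.

For a single row, the first part of M2 gives

$$
\|\mathbf k_i\|^2\le C\|\boldsymbol\Gamma\mathbf d_i+\mathbf H_i\boldsymbol\vartheta\|^2+C\|\boldsymbol\vartheta\|^2.
$$

Inserting (S.6) yields $\max_i\|\mathbf k_i\|\le C\lambda_T\nu\le C\tau_T(c_1)$, which is the error bound.

*Step 4: signs.* If $\tau>C_1\tau_T(c_1)$, each non-zero of $\mathbf A^\circ$ and $\boldsymbol\delta^*$ is estimated with the correct sign. As $\bar{\mathbf A}$ has at most $n$ non-zeros, it has no others. The minimal number of links is thus $n$, and the true point attains it. The second minimization then ensures that $\bar{\boldsymbol\delta}$ has no more non-zeros than $\boldsymbol\delta^*$, so their signs agree.

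For the grid version in Section 4, round $\boldsymbol\theta^*$ towards zero. This creates no new non-zeros and changes the left side of (2.2) by at most $CT^{-1/2}\|\widehat{\mathbf g}_f(b)\|$. Together with $\mathbf A^\circ$, the rounded point is feasible for large $C_\lambda$, and it supplies the bounds on the numbers of non-zeros. Step 3 is unchanged. ∎

### S.3 Proof of Theorem 2

*Step 1: the family.* Let $k=R^2/4$, $q'=\lceil q/2\rceil$ and $\pi=k/q'\le1/2$. Draw $\boldsymbol\phi\in\mathbb R^q$ as follows. Its last $q'$ coordinates are independent, equal to $0$ with probability $1-\pi$ and to each of $\pm k^{-1/2}$ with probability $\pi/2$. Its other coordinates are zero.

Call $\boldsymbol\phi$ *regular* if it has between $k/2$ and $3k/2$ non-zeros. Since $k\ge100(s+1)$, Chebyshev's inequality shows that regularity fails with probability at most $4/k\le0.02$. A regular $\boldsymbol\phi$ has $1/2\le\|\boldsymbol\phi\|^2\le3/2$ and $\|\boldsymbol\phi\|_1\le R$.

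Write $\boldsymbol\iota_j$ for coordinate vectors. For $i\in\{2,\dots,N\}$, set

$$
\mathbf A^*=\tau\boldsymbol\iota_i\boldsymbol\iota_1^{\rm T},\qquad\boldsymbol\Gamma=(\boldsymbol\phi,\boldsymbol\iota_2,\dots,\boldsymbol\iota_N).
$$

Let $(\mathbf y_t,\mathbf x_t,\boldsymbol\upsilon_t)$ be i.i.d. standard normal in $\mathbb R^{2N+q}$, and define

$$
\mathbf z_t=\boldsymbol\Gamma\{\mathbf y_t+(\mathbf I-\mathbf A^*)^{\rm T}\mathbf x_t\}+\boldsymbol\upsilon_t,\qquad\boldsymbol\epsilon_t=(\mathbf I-\mathbf A^*)\mathbf y_t-\mathbf x_t .
$$

Then (2.1) holds with $\mathbf X_t=\mathbf x_t$ and $\beta^*=1$. We have ${\rm cov}(\mathbf z_t,\mathbf y_t)=\boldsymbol\Gamma$ and ${\rm cov}(\mathbf z_t,\boldsymbol\epsilon_t)=\mathbf 0$, so $\mathbf z_t$ and $\boldsymbol\epsilon_t$ are independent. The family consists of all pairs $(i,\boldsymbol\phi)$ with $\boldsymbol\phi$ regular.

*Step 2: the assumptions.* Assumption M1 is immediate. All covariance matrices have bounded spectral norm, so R1 and R2 hold with $\rho_m=0$. The variance matrices of $\mathbf z_t$, $\boldsymbol\epsilon_t$ and $\mathbf y_t$ are each at least the identity, which gives R3 and R4 by normality. Since $\mathbf H_j=\boldsymbol\Gamma(\boldsymbol\iota_j-\mathbf a_j^*)$ has $L_1$ norm at most $R$, M3 holds.

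Let $\mathbf d$ have at most $2s+2$ non-zeros. The coordinates of $\boldsymbol\Gamma\mathbf d$ outside the support of $\mathbf d$ give

$$
\|\boldsymbol\Gamma\mathbf d\|^2\ge d_1^2\{1/2-(2s+2)/k\}\ge d_1^2/4.
$$

Also $\|(d_2,\dots,d_N)\|\le\|\boldsymbol\Gamma\mathbf d\|+|d_1|\|\boldsymbol\phi\|$. Hence $\|\mathbf d\|\le6\|\boldsymbol\Gamma\mathbf d\|$. Apply this to $\mathbf d_j+\vartheta(\boldsymbol\iota_j-\mathbf a_j^*)$, whose $j$th coordinate is $\vartheta$. Both parts of M2 follow with $\kappa=1/6$.

*Step 3: divergence.* Let $P_i$ be the law of the data averaged over all $\boldsymbol\phi$, regular or not. Define $P_0$ in the same way with $\mathbf A^*=\mathbf 0$. The outcomes and covariates have the same law under each of these measures, and we condition on them. The remaining data are equivalent to

$$
\mathbf z_t-\sum_{j=2}^N\boldsymbol\iota_j(y_{jt}+x_{jt})=\boldsymbol\phi\,(y_{1t}+x_{1t}-\tau x_{it})+\boldsymbol\upsilon_t .
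$$

Let $\mathcal K_i$ be the conditional Kullback–Leibler divergence of $P_i$ from $P_0$. Write $\mathbf y_{j\cdot},\mathbf x_{j\cdot}\in\mathbb R^T$ for the series of unit $j$. Joint convexity of the divergence and $E\|\boldsymbol\phi\|^2=1$ give

$$
\mathcal K_i\le\tau^2\|\mathbf x_{i\cdot}\|^2/2. \tag{S.7}
$$

For a second bound, put $\boldsymbol\zeta_0=k^{-1/2}(\mathbf y_{1\cdot}+\mathbf x_{1\cdot})$ and $\boldsymbol\zeta_i=\boldsymbol\zeta_0-k^{-1/2}\tau\mathbf x_{i\cdot}$. The $q'$ informative coordinate series are conditionally independent. Relative to $N(\mathbf 0,\mathbf I_T)$, each has density $1-\pi+\pi L_i$, where

$$
L_i(\mathbf u)=e^{-\|\boldsymbol\zeta_i\|^2/2}\cosh(\boldsymbol\zeta_i^{\rm T}\mathbf u).
$$

Under the standard normal law, $E(L_iL_j)=\cosh(\boldsymbol\zeta_i^{\rm T}\boldsymbol\zeta_j)$. With $m=\max(\|\boldsymbol\zeta_i\|,\|\boldsymbol\zeta_0\|)$, expansion of the hyperbolic cosine gives

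$$
\begin{aligned}
E(L_i-L_0)^2&=\sum_{j\ge1}\frac{\|\boldsymbol\zeta_i^{\otimes2j}-\boldsymbol\zeta_0^{\otimes2j}\|^2}{(2j)!}\\
&\le\|\boldsymbol\zeta_i-\boldsymbol\zeta_0\|^2\sum_{j\ge1}\frac{(2j)^2m^{4j-2}}{(2j)!}\le2m^2e^{m^2}\|\boldsymbol\zeta_i-\boldsymbol\zeta_0\|^2 .
\end{aligned}
$$

For each coordinate the Kullback–Leibler divergence is at most the $\chi^2$ divergence, and $1-\pi+\pi L_0\ge1/2$. Thus $\mathcal K_i\le2q'\pi^2E(L_i-L_0)^2$.

On the event $\mathcal E_i=\{\|\mathbf x_{i\cdot}\|^2\le4T,\ \|\mathbf y_{1\cdot}+\mathbf x_{1\cdot}\|^2\le8T\}$, we have $m^2\le16T/k$ and $\|\boldsymbol\zeta_i-\boldsymbol\zeta_0\|^2\le4\tau^2T/k$. So on this event

$$
\mathcal K_i\le512\,\tau^2T^2q^{-1}e^{64T/R^2}.
$$

Since $P(\mathcal E_i^c)\le2e^{-cT}$, (S.7) and the Cauchy–Schwarz inequality bound $E(\mathcal K_i1_{\mathcal E_i^c})$ by an absolute constant. By (3.2),

$$
{\rm KL}(P_i\|P_0)\le\min\big\{\tau^2T/2,\ 512\,\tau^2T^2q^{-1}e^{64T/R^2}+C\big\}\le\tfrac18\log N+C .
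$$

*Step 4: conclusion.* Let $i$ be uniform on $\{2,\dots,N\}$. By Fano's inequality, any estimator of $i$ errs with probability at least

$$
1-\frac{\max_i{\rm KL}(P_i\|P_0)+\log2}{\log(N-1)}\ge\frac78-o(1).
$$

Irregular $\boldsymbol\phi$ account for at most $0.02$ of this. For large $N$, the error probability is therefore at least $3/4$ at some member of the family. ∎

### S.4 Proof of Theorem 3

By Theorem 1, it suffices to study (2.3) computed on the true supports. Write $r=r_T$, $\nu=\nu(b)$, $\eta=\eta(b)$ and $\sigma=\sigma_\alpha$, and note that $r\to0$. Let $\boldsymbol\Delta=\widehat{\boldsymbol\psi}-\boldsymbol\psi^*$, with row blocks $\boldsymbol\Delta_i$ and last block $\boldsymbol\Delta_\theta$. Let $I$ be the bounded set of rows in which $\boldsymbol\alpha$ has a non-zero link entry. It is empty for a coefficient contrast.

*Step 1: the vector $\mathbf v$.* The matrix $\mathbf F^{\rm T}\mathbf F$ is block diagonal apart from the rows and columns for $\boldsymbol\theta$. By M2, its blocks $\boldsymbol\Gamma_{S_i}^{\rm T}\boldsymbol\Gamma_{S_i}$ have eigenvalues at least $\kappa^2$, and its Schur complement for $\boldsymbol\theta$ has eigenvalues at least $\kappa^2N$. Its off-diagonal blocks are bounded.

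The matrices $\mathbf F^{\rm T}\widehat{\mathbf F}$ and $\widehat{\mathbf F}^{\rm T}\check{\mathbf F}$ have the same pattern. By (S.5), their last diagonal blocks differ from that of $\mathbf F^{\rm T}\mathbf F$ by $O(N\eta)$, and all their other blocks by $O(\eta)$. Their Schur complements therefore differ by $O(N\eta)$, and both matrices are invertible w.h.p.

Block elimination shows that $\mathbf c=(\mathbf F^{\rm T}\widehat{\mathbf F})^{-1}\boldsymbol\alpha$ satisfies

$$
\|\mathbf c_\theta\|\le C/N,\qquad\|\mathbf c_i\|\le C/N\ \ (i\notin I),\qquad\|\mathbf c_i\|\le C\ \ (i\in I). \tag{S.8}
$$

The blocks of $\mathbf v$ are $\mathbf v_i=\widehat{\boldsymbol\Gamma}_{S_i}\mathbf c_i+\widehat{\mathbf H}_i\mathbf c_\theta$. Hence $\|\mathbf v_i\|\le C\nu/N$ for $i\notin I$, and $\|\mathbf v_i\|\le C\nu$ for $i\in I$.

Since $\mathbf F^{\rm T}\mathbf v=\boldsymbol\alpha$, we also have $\|\mathbf v\|\ge1/\|\mathbf F\boldsymbol\alpha\|$. This is at least $c$ for a link contrast and $cN^{-1/2}$ for a coefficient contrast. By R3 and Lemma 2(iii), $\sigma\asymp\|\mathbf v\|/\sqrt T$. The bounds on $\sigma$ in (i) follow.

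*Step 2: an exact decomposition.* Let $\mathbf o$ stack the vectors $\check{\boldsymbol\Gamma}\mathbf a_i^\dagger$. Then $\check{\mathbf g}_y=\check{\mathbf F}\boldsymbol\psi^*+\check{\mathbf g}_\epsilon+\mathbf o$, so

$$
\widehat{\mathbf F}^{\rm T}\check{\mathbf F}\boldsymbol\Delta=\widehat{\mathbf F}^{\rm T}(\check{\mathbf g}_\epsilon+\mathbf o). \tag{S.9}
$$

Multiplying by $\mathbf c^{\rm T}$ gives

$$
\boldsymbol\alpha^{\rm T}\boldsymbol\Delta=\mathbf v^{\rm T}\check{\mathbf g}_\epsilon+\mathbf v^{\rm T}\mathbf o-U,\qquad U=\mathbf v^{\rm T}(\check{\mathbf F}-\mathbf F)\boldsymbol\Delta . \tag{S.10}
$$

The vector $\mathbf v$ is determined by the training block, so $\mathbf v^{\rm T}\check{\mathbf g}_\epsilon/\sigma\xrightarrow{\mathcal D}N(0,1)$ by Lemma 2(iii). By (S.5) and (S.8),

$$
|\mathbf v^{\rm T}\mathbf o|\le C\sum_i\omega_i(\|\mathbf c_i\|+\|\mathbf c_\theta\|)\le C\omega_\alpha .
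$$

*Step 3: the remainder.* For a row with links, the $i$th block of (S.9) gives

$$
\|\boldsymbol\Delta_i\|\le C(\|\widehat{\boldsymbol\Gamma}_{S_i}^{\rm T}\check{\mathbf g}_{\epsilon_i}\|+\omega_i+\|\boldsymbol\Delta_\theta\|).
$$

Put $d=r+\|\boldsymbol\Delta_\theta\|$. Lemma 2(ii) and $\omega\le r$ imply that $\sum_i\|\boldsymbol\Delta_i\|^2=O_p(nd^2)$, and that $\|\boldsymbol\Delta_i\|=O_p(d)$ for $i\in I$.

We split $U$ into three parts, and bound each by Lemma 2(ii) and the Cauchy–Schwarz inequality. The rows in $I$ contribute $O_p(\sigma d)$. The other rows contain at most $n$ links, so

$$
\sum_{i\notin I}\mathbf v_i^{\rm T}(\check{\boldsymbol\Gamma}_{S_i}-\boldsymbol\Gamma_{S_i})\boldsymbol\Delta_i=O_p(\sqrt n\,r/N)\,O_p(\sqrt n\,d).
$$

Finally, $\sum_{i\notin I}\|\mathbf v_i\|^2\le\min(C\nu^2/N,\|\mathbf v\|^2)$, so

$$
\sum_{i\notin I}\mathbf v_i^{\rm T}(\check{\mathbf H}_i-\mathbf H_i)\boldsymbol\Delta_\theta=O_p\{\min(r,\sqrt N\sigma)\}\,\|\boldsymbol\Delta_\theta\| .
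$$

Altogether,

$$
U=O_p\big\{(\sigma+nr/N)\,d+\min(r,\sqrt N\sigma)\|\boldsymbol\Delta_\theta\|\big\}. \tag{S.11}
$$

Let $B=nr^2/N+\bar\omega$. Apply (S.10) and (S.11) to each coordinate of $\boldsymbol\theta$, using $\sigma\le Cr/\sqrt N$ and $n\le sN$. This gives

$$
\|\boldsymbol\Delta_\theta\|=O_p(r/\sqrt N+B)+O_p(r)\|\boldsymbol\Delta_\theta\|.
$$

Hence $\|\boldsymbol\Delta_\theta\|=O_p(r/\sqrt N+B)$ and $d=O_p(r)$. Substituting back into (S.11) gives $U=O_p(r\sigma+B)$ for either type of contrast. The term $O_p(r\sigma)$ is absorbed into $\sigma Z_T$, which proves (i).

*Step 4: proof of (ii).* Choose $i\in I$ with $\|\boldsymbol\alpha_i\|\ge c$. The vector $\mathbf c_i^0=(\boldsymbol\Gamma_{S_i}^{\rm T}\boldsymbol\Gamma_{S_i})^{-1}\boldsymbol\alpha_i$ is deterministic and has norm of constant order. Step 1 gives $\mathbf c_i=\mathbf c_i^0+o_p(1)$. Since $b=0$, it follows that

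$$
\mathbf v_i=\widetilde{\boldsymbol\Gamma}_{S_i}\mathbf c_i^0+o_p(\nu).
$$

The $k$th coordinate of the leading term is the training sample covariance of $z_{kt}$ and $\mathbf c_i^{0\rm T}\mathbf y_{S_i,t}$. Its correction for the block means is $O_p(1/T_1)$. Fix $x\in(0,1)$. By R4 and (S.4), this coordinate has magnitude at most $xT_1^{-1/2}$ with probability at most $Cx+o(1)$, uniformly in $k$ and whatever its mean.

By Markov's inequality, at least half of the coordinates exceed this level with probability at least $1-2Cx-o(1)$. On that event $\|\mathbf v\|\ge x\sqrt{q/(2T_1)}-o_p(\nu)$. We also have $\|\mathbf v\|\ge c$ and $\nu^2=1+q/T_1$. As $x$ is arbitrary, $\nu/\|\mathbf v\|=O_p(1)$, which is (ii).

*Step 5: proof of (iii).* If $b=0$, (S.1) gives $\max_f\|\widehat{\mathbf g}_f-\mathbf g_f\|^2\le Cq/T_1\to0$. If $b\ge C_0\sqrt{\ell/T_1}$, (S.1) gives $|\widehat{\mathbf g}_f-\mathbf g_f|\le\min(|\mathbf g_f|,2b)$ coordinatewise. The same maximum is then at most $2Rb\to0$.

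Let $\boldsymbol\Lambda$ be diagonal, with entries $1$ for the links and $N^{-1/2}$ for $\boldsymbol\theta$. Put $\mathbf F_1=\mathbf F\boldsymbol\Lambda$ and $\widehat{\mathbf F}_1=\widehat{\mathbf F}\boldsymbol\Lambda$. By (3.1) and $\|\mathbf g_f\|\le C$, the singular values of $\mathbf F_1$ lie in $[c,C]$. The previous paragraph gives $\|\widehat{\mathbf F}_1-\mathbf F_1\|=o_p(1)$. Therefore

$$
\mathbf v=\widehat{\mathbf F}_1(\mathbf F_1^{\rm T}\widehat{\mathbf F}_1)^{-1}\boldsymbol\Lambda\boldsymbol\alpha=\mathbf F(\mathbf F^{\rm T}\mathbf F)^{-1}\boldsymbol\alpha+o_p(\|\boldsymbol\Lambda\boldsymbol\alpha\|).
$$

The leading term has norm of order $\|\boldsymbol\Lambda\boldsymbol\alpha\|$. Since $\boldsymbol\Sigma$ has eigenvalues in $[c,C]$ and $T_2/T\to1$, part (iii) follows. ∎

### S.5 Proof of Theorem 4

Put $x=\sqrt{N\log N}/R^2$ and $u=T/T^*$. For any $c>0$,

$$
\frac{\sqrt{N\log N}}Te^{-cT/R^2}=\frac{x(1+x)^{-cu}}{u\log(1+x)}.
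$$

We have $x/(1+x)\le\log(1+x)\le x/\sqrt{1+x}$. The displayed quantity is thus at most $1/u$ if $cu\ge1$, and at least $1/u$ if $cu\le1/2$. Also, $T^*$ increases with $R$, so $T^*\ge\frac12\log N$.

Since $q\asymp N$, it follows that $\tau_T(c_1)\le Cu^{-1/2}$ for large $u$, and Theorem 1 applies. If $u\le1/64$, take $c=32$. The right side of (3.2) is then at least one, and Theorem 2 applies. This proves (i).

If $a<1/4$, then $T\gg R^2\ell$. The stated threshold gives $\nu^2\le2$ and $\eta\to0$. The remainder in Theorem 3(i) is $O_p(1/T+\omega)=o_p(\sigma_\alpha)$.

If $a>1/4$, then $T\gg\sqrt{q\ell}$, and $b=0$ gives $\eta\to0$. The remainder is $O_p(r_T^2+\omega)=o_p(r_T)$, which is $o_p(\sigma_\alpha)$ by Theorem 3(ii). This proves (ii). ∎
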